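\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tabularx}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{aspt}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{thm*}{Theorem}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cO}{\mathcal O}
\newcommand{\sC}{\mathsf C}
\newcommand{\Err}{\mathrm{Err}}

\title{The gain margin of non-linear filtering: a sharp tracking threshold\\ for non-local replicator-mutator dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pathiraja and Wacker proposed a replicator-mutator equation with a non-local fitness, depending on parameters $r>0$ and $s$, as a filter for misspecified models. They analysed its error in the linear-Gaussian case. We determine when this filter tracks the signal in non-linear models of any dimension. The models have additive noise and globally Lipschitz coefficients, and satisfy a short time regularity condition that is automatic for linear observations. Suppose the model is detectable and stabilisable, the initial law is sub-Gaussian and $s<r/2$. Then the mean squared error of the whole population is at most an exponentially decaying transient plus a constant multiple of the squared noise level and squared model error, uniformly in time. The same holds for matrix parameters with $S+S^\top<R$, and for scalar parameters tuned on-line within a compact subset of the region $s<r/2$. For constant parameters and unconstrained signals, detectability and stabilisability are also necessary, and every pair with $s\ge r/2$ fails on some detectable and stabilisable model. In this class of models, the Stratonovich form of the Kushner-Stratonovich equation therefore retains the gain margin $(1/2,\infty)$ and the $60^\circ$ phase margin of the Kalman-Bucy filter.
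\end{abstract}

\tableofcontents

\section{Introduction}

A population under mutation and selection carries out Bayesian filtering when mutation follows the signal model and fitness is the log-likelihood. Pathiraja and Wacker \cite{PW} developed this correspondence in continuous time and used it to bring frequency dependent selection into filtering. In their model the fitness of a trait depends on the rest of the population as well as on the data. For scalar linear-Gaussian models with an unknown bias, they found that the extra freedom can be used to minimise the mean squared error while keeping a realistic covariance. They left non-linear models open.

The first question about such a filter is whether it follows the signal at all. It is no longer a conditional distribution, so optimality arguments are unavailable. It is also a feedback system, since the current error changes the fitness landscape. This paper answers the question with necessary and sufficient conditions.

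\subsection{Non-local replicator-mutator equations}

Let $g:\R^m\to\R^m$ and $h:\R^m\to\R^n$ be globally Lipschitz, let $\Sigma$ be positive semi-definite and let $\eps>0$. The assumed model is
\begin{align}
dX_t&=g(X_t)dt+\eps\Sigma^{1/2}dW_t &&\text{(signal)},\label{eq:sig}\\
dZ_t&=h(X_t)dt+\eps\,dB_t &&\text{(observation)},\label{eq:obs}
\end{align}
where the observation covariance has been absorbed into $h$. Write $\mathcal L^\ast$ for the forward operator of \eqref{eq:sig}. For piecewise smooth data, the filter is
\begin{equation}\label{eq:RM}
\begin{split}
\partial_t\rho_t(x)&=\underbrace{\mathcal L^\ast\rho_t(x)}_{\text{mutation}}+\underbrace{\eps^{-2}\rho_t(x)\big(\E_{z\sim\rho_t}[f_t(x,z)]-\E_{\rho_t\otimes\rho_t}[f_t]\big)}_{\text{replication}},\\
f_t(x,z)&=-\tfrac12\big(h(x)-\dot Z_t\big)\cdot R\big(h(x)-\dot Z_t\big)+\big(h(x)-\dot Z_t\big)\cdot S\big(h(z)-\dot Z_t\big).
\end{split}
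\end{equation}
Here $R$ is symmetric positive definite and $S$ is any $n\times n$ matrix. We call them the \emph{gains}. The filter of \cite{PW}, whose fitness goes back to \cite{CHR}, has $R=rI$ and $S=sI$. Positive $s$ rewards conformity and negative $s$ rewards diversity.

Put $K:=R-S$ and $\tilde h_t:=h-\rho_t(h)$. Expanding the fitness turns \eqref{eq:RM} into
\begin{equation}\label{eq:KS}
d\rho_t=\mathcal L^\ast\rho_t\,dt-\frac{\rho_t}{2\eps^2}\big(\tilde h_t\cdot R\tilde h_t-\rho_t(\tilde h_t\cdot R\tilde h_t)\big)dt+\frac{\rho_t}{\eps^2}\,\tilde h_t\cdot K\big(\circ dZ_t-\rho_t(h)dt\big).
\end{equation}
For $R=K=I$ this is the Kushner-Stratonovich equation in Stratonovich form. Non-local selection thus multiplies the innovation of the non-linear filter by $K$.

\subsection{Stability margins \& filter accuracy}

Let $g(x)=Gx$ and $h(x)=Hx$. Gaussian solutions $\mathcal N(m_t,\eps^2\sC_t)$ then satisfy (cf.\ \cite{PW,PW2})
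\[
dm_t=Gm_tdt+\sC_tH^\top K(dZ_t-Hm_tdt),\qquad \dot\sC_t=G\sC_t+\sC_tG^\top+\Sigma-\sC_tH^\top RH\sC_t .
\]
The long time analysis in \cite[Section 4.2]{PW} assumes that $\mathsf A:=G-\sC_\infty H^\top KH$ is stable. At steady state,
\begin{equation}\label{eq:lyap}
\mathsf A\sC_\infty+\sC_\infty\mathsf A^\top=-\Sigma-\sC_\infty H^\top(R-S-S^\top)H\sC_\infty ,
\end{equation}
so for $\Sigma>0$ stability is automatic when $S+S^\top\le R$. With $R=I$, the gain may be multiplied by any number above $1/2$, or rotated by any angle below $60^\circ$. These are the filtering versions of the classical margins of Kalman \cite{Kal} and of Safonov and Athans \cite{SA77}. Non-linear versions exist for optimal state feedback \cite{Glad,TA} and for constant gain estimators \cite{SA78}. We know of none for the non-linear filter itself.

Most results on misspecified non-linear filters rely on mixing or contraction. Examples are \cite{CvH} and the recent \cite{GACM}, where the long time bounds require prediction and update to be jointly contracting. Accuracy of the correctly specified filter for partially observed chaotic systems is proved in \cite{SS} by comparison with an observer, which uses optimality of the conditional mean. Accuracy of ensemble Kalman filters under model error is proved in \cite{SW} for dissipative dynamics, linear observations and sufficiently large inflation. In deterministic estimation, robust stability of least squares estimators has been derived from incremental detectability \cite{SonW,KM}, together with incremental stabilisability in \cite{AR}. Our hypotheses are exponential forms of these two properties.

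\subsection{Main contributions}

\begin{thm*}
\textbf{(Informal Theorems \ref{thm:main} and \ref{thm:converse}.)} Consider Lipschitz models satisfying the output regularity Assumption \ref{ass:reg}, signals $x^\ast$ that may take any value in $\R^m$, and constant gains. If $S+S^\top<R$, then the filter started from a point $x_0$ satisfies
\[
\E\int|x-x_t^\ast|^2\rho_t(dx)\le C\big(e^{-ct}|x_0-x_0^\ast|^2+\eps^2+(\text{model error})^2\big)\qquad\text{for all }t\ge0,\ \eps>0
\]
if and only if the model is detectable and stabilisable. If $S+S^\top<R$ fails, then the bound fails for some detectable and stabilisable model.
\end{thm*}

The signal may be unstable or chaotic, the mutation may be degenerate, and the model error need not be small. The constants are the same for white noise data and for piecewise linear data with any step size up to $1$. The table lists the main special cases.

\begin{center}
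\begin{tabularx}{\textwidth}{|>{\centering\arraybackslash}X|>{\centering\arraybackslash}X|>{\centering\arraybackslash}X|}
\hline
\textbf{Replicator-mutator}&\textbf{Filtering}&\textbf{Tracks all detectable, stabilisable models above}\\ \hline
$s=0$&Bayes filter, tempered or inflated&for every $r>0$\\ \hline
constant $(r,s)$&non-local filter of \cite{PW}&iff $s<r/2$\\ \hline
$R=I$, $S=I-K$&innovation multiplied by $K$&iff $K+K^\top>I$\\ \hline
data dependent $(r_t,s_t)$&adaptive inflation&on compact subsets of $\{r>0,\ s<r/2\}$\\ \hline
\end{tabularx}
\end{center}

The failure at $s=r/2$ is a non-linear effect, since \eqref{eq:lyap} gives stability there when $\Sigma>0$.

The main difficulty is the observation noise. Take $\eps=1$, constant scalar gains and correctly specified white noise observations. Let $e_t=\rho_t(h)-h(x_t^\ast)$, and let $F_t$ be the logarithm of the total mass of the population, relative to a lineage that follows the truth. It\^o's formula gives
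\begin{equation}\label{eq:ito}
dF_t=\Big[-\Big(\frac r2-s\Big)|e_t|^2+\frac{(r-s)^2-r}{2}\,\rho_t(|\tilde h_t|^2)\Big]dt+(r-s)\,e_t\cdot dB_t .
\end{equation}
The variance term has the wrong sign when $(r-s)^2>r$. This includes all multiplicative inflation ($s=0$, $r>1$) and both calibrated pairs reported in \cite{PW}, namely $(0.13,-1.18)$ and $(0.99,-0.0135)$. In a linear model the Riccati equation bounds the variance. In a non-linear model the population can split into distant clusters whose weights fluctuate rapidly. We avoid \eqref{eq:ito} altogether and bound $F_t$ along time partitions that are chosen, path by path, to follow these fluctuations (Lemma \ref{lem:diss}).

Several tools are borrowed. The variational view of filtering is that of \cite{MN}. Combining the entropy inequality with an averaged exponential moment is standard in generalised Bayesian inference \cite{Zhang}. Lemma \ref{lem:scale} is an elementary case of quantitative differentiation \cite{Cheeger}.

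\subsection{Notation}

\begin{itemize}
\item[] $Q(\Phi)$ or $Q\Phi$ is the integral of $\Phi$ against a measure $Q$. Below, $\E$ is expectation over the observation noise.
\item[] $\varphi_t$ is the flow of $\dot x=g(x)$.
\item[] $\|\cdot\|_p$ is the $L^p$ norm in time. Matrix inequalities are in the sense of quadratic forms.
\item[] $c,C$ are positive constants that may change from line to line. $C_\eta$ may also depend on $\eta$.
\end{itemize}

\section{Filtering with misspecified models: the non-linear case}\label{sec:results}

Fix a non-empty set $\cX\subseteq\R^m$, possibly all of $\R^m$. The true signal is any continuous path $x^\ast:[0,\infty)\to\cX$. It is treated as deterministic, and random signals independent of the observation noise are covered by conditioning. Its departure from the model is
\[
w_t:=x_t^\ast-x_0^\ast-\int_0^tg(x_u^\ast)du .
\]
The data are
\begin{equation}\label{eq:data}
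dZ_t=\big(h(x_t^\ast)+\beta_t\big)dt+\eps\Gamma\,dB_t^d .
\end{equation}
Here $\beta$ is a deterministic, locally square integrable bias and $\Gamma$ is a fixed $n\times n$ matrix. The process $B^d$ is either a Brownian motion $B$, or its piecewise linear interpolation with a step $\delta_d\le1$. The model error on a time interval $I$ is measured by
\[
\Delta(I)^2:=\sup_{u,v\in I}|w_u-w_v|^2+\int_I|\beta_u|^2du .
\]
For the biased diffusion considered in \cite{PW}, we have $w_t=bt+\eps\Sigma^{1/2}W_t^\ast$ and $\beta=0$. On intervals of fixed length, $\Delta(I)^2$ then has mean at most $C(|b|^2+\eps^2)$. The sampled data of \cite{PW} correspond to $\beta_t=h(x^\ast_{t_i})-h(x^\ast_t)$ on $[t_i,t_{i+1})$.

\begin{definition}\label{def:gains}
\textbf{Admissible gains.} The gains $(R_t,S_t)$ are admissible in either of the following cases.
\begin{enumerate}
\item[(a)] They are constant matrices with $R=R^\top>0$ and $S+S^\top<R$.
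\item[(b)] $R_t=r_tI$ and $S_t=s_tI$, where $(r_t,s_t)$ is progressively measurable for the filtration of $B$ and takes values in a fixed compact subset of $\{r>0,\ s<r/2\}$. For piecewise linear $B^d$, the values on each sampling interval are determined by $B$ up to its left end point.
\end{enumerate}
\end{definition}

We interpret \eqref{eq:RM} and \eqref{eq:KS} in Feynman-Kac form. Let $P$ be the law under which $X_0\sim\rho_0$ and $W$ are independent, and let $X$ solve \eqref{eq:sig}. A \emph{solution} is a family of probability measures, with $t\mapsto\rho_t(h)$ continuous, such that for bounded measurable $\phi$
\begin{equation}\label{eq:FK}
\begin{split}
\rho_t(\phi)&=P\big(\phi(X_t)e^{A_t}\big)\big/P\big(e^{A_t}\big),\\
\eps^2A_t&=\int_0^th(X_u)\cdot\Big(S_u\rho_u(h)-\tfrac12R_uh(X_u)\Big)du+\int_0^th(X_u)\cdot K_u\,dZ_u .
\end{split}
\end{equation}
For white noise data the last term is an It\^o integral on the product space of $(X_0,W)$ and $B$. When $R=K=I$, \eqref{eq:FK} is the Kallianpur-Striebel formula.

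The term $h(X_u)\cdot S_u\rho_u(h)$ is absent from the modified Zakai equation stated in \cite[Section 3]{PW}. It depends on the trait, so normalisation does not remove it, and it is needed to obtain the moment equations of \cite[Section 4]{PW}. We retain it. No result of \cite{PW} is used in our proofs.

\begin{aspt}\label{ass:reg}
\textbf{Output regularity.} There is a function $\omega$ with $\omega(t)\to0$ as $t\downarrow0$ such that
\[
\big|[h(\varphi_tx)-h(\varphi_tx')]-[h(x)-h(x')]\big|\le\omega(t)|x-x'|,\qquad x\in\R^m,\ x'\in\cX .
\]
\end{aspt}

This holds if $h\in C^1$ and $(Dh)g$ is Lipschitz, because $h(\varphi_tx)-h(x)=\int_0^t((Dh)g)(\varphi_ux)du$. In particular it holds for every linear $h$. It also holds if $h\in C^1$ and $\cX$ is bounded. In that case use uniform continuity of $Dh$ on compact sets when $|x-x'|\le1$, and $|\varphi_tx-x|+|\varphi_tx'-x'|\le Ct|x-x'|$ for $t\le1$ otherwise.

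\begin{definition}\label{def:DS}
The model is \textbf{detectable} if, for every sufficiently large $T$, there is a constant $C_\ast$ such that for all $x\in\R^m$ and $x'\in\cX$,
\begin{equation}\label{eq:D}
|\varphi_Tx-\varphi_Tx'|^2\le\tfrac12|x-x'|^2+C_\ast\int_0^T|h(\varphi_tx)-h(\varphi_tx')|^2dt .\tag{\textbf{D}}
\end{equation}
It is \textbf{stabilisable} if, for every sufficiently large $T$, there is a constant $C_\ast$ with the following property. For all $x\in\R^m$ and $x'\in\cX$ there is a control $a\in L^2([0,T];\R^m)$ for which the solution of $\dot\psi=g(\psi)+\Sigma^{1/2}a$, $\psi_0=x$, satisfies
\begin{equation}\label{eq:S}
|\psi_T-\varphi_Tx'|^2\le\tfrac12|x-x'|^2,\qquad\|a\|_2^2\le C_\ast|x-x'|^2 .\tag{\textbf{S}}
\end{equation}
\end{definition}

For linear models these are the usual conditions on $(G,H)$ and $(G,\Sigma^{1/2})$. Every model with $\Sigma>0$ is stabilisable, as one can steer along $\psi_t=\varphi_tx'+(1-t/T)(x-x')$.

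We measure accuracy by
\[
E_t:=\int|x-x_t^\ast|^2\rho_t(dx),
\]
which is the squared error of the mean plus the trace of the covariance. The main result is proved in Section \ref{sec:proofmain}.

\begin{theorem}\label{thm:main}
\textbf{Tracking.} Let the model be detectable and stabilisable, let Assumption \ref{ass:reg} hold, and let the gains be admissible. Fix $T\ge1$ for which \eqref{eq:D} and \eqref{eq:S} hold, and put $\Delta_k:=\Delta([kT,(k+1)T])$. For every sufficiently small $\alpha>0$ there are $c,C>0$ such that the following holds. If
\[
\mathcal E_0:=\eps^2\log\int\exp\big(\alpha|x-x_0^\ast|^2/\eps^2\big)\rho_0(dx)<\infty ,
\]
then almost surely \eqref{eq:FK} has a unique solution on $[0,\infty)$, and for all $t\ge0$
\begin{equation}\label{eq:main}
E_t\le Ce^{-ct}\mathcal E_0+C\sum_{k=0}^{\lfloor t/T\rfloor}e^{-c(t-kT)}\big(\Delta_k^2+\eps^2\zeta_k\big),
\end{equation}
where the $\zeta_k$ are non-negative random variables with $\E[e^{\zeta_k}]\le C$.

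The constants depend only on $\alpha$, $T$, $C_\ast$, $\omega$, $\mathrm{Tr}\,\Sigma$, $n$, $\Gamma$, the Lipschitz constants of $g,h$, and the matrices or compact set in Definition \ref{def:gains}. In particular they do not depend on $\eps$, $\delta_d$, $x^\ast$, $\beta$ or $\rho_0$.
\end{theorem}

A point mass at $x_0$ has $\mathcal E_0=\alpha|x_0-x_0^\ast|^2$. Every sub-Gaussian $\rho_0$ has $\mathcal E_0<\infty$ for small $\alpha$.

For the converse, fix constant gains, $\Gamma$ and the type of data. We say that the filter \emph{tracks} the model if there are $c,C>0$ such that, for all $\eps$, $x^\ast$, $\beta$ and $x_0$, the solution started from the point mass at $x_0$ is global and
\begin{equation}\label{eq:track}
\E[E_t]\le C\Big(e^{-ct}|x_0-x_0^\ast|^2+\eps^2+\sup_{u\ge0}\Delta([u,u+1])^2\Big),\qquad t\ge0 .
\end{equation}

\begin{theorem}\label{thm:converse}
\textbf{Sharpness.} Let $\cX=\R^m$, and let $R=R^\top>0$ and $S$ be constant.
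\begin{enumerate}
\item Suppose $S+S^\top<R$ and Assumption \ref{ass:reg} holds. Then the filter tracks the model if and only if the model is detectable and stabilisable.
\item Suppose $S+S^\top<R$ fails. Then there is a detectable and stabilisable model, with $m=1$, $\Sigma=1$ and satisfying Assumption \ref{ass:reg}, which the filter does not track. More precisely, there are a signal with $w=\beta=0$ and a starting point $x_0$ such that $\liminf_{\eps\to0}\E[E_t]\ge3$ for every $t$.
\end{enumerate}
\end{theorem}

The proof is in Section \ref{sec:proofconverse}. The first part gives the gain margin in its most direct form. Under its hypotheses, if the Bayes filter tracks a model, then so does the filter \eqref{eq:KS} with $R=I$ and any $K$ satisfying $K+K^\top>I$.

\subsection{Case study: partially observed Lorenz models}

Let $h(x)=Hx$ and $g_0(x)=-\mathsf Dx+\mathsf B(x)+\mathsf f$, where $x\cdot\mathsf Dx\ge c|x|^2$. Assume $\mathsf B$ is a homogeneous quadratic map with
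\[
x\cdot\mathsf B(x)=0,\qquad|\mathsf B(x)|\le C|Hx||x| .
\]
This familiar structure \cite{SS,SW} covers Lorenz '63, after the usual shift, with only the first coordinate observed. It also covers Lorenz '96, in dimension divisible by three, with every third coordinate unobserved.

Let $\cX$ be a large ball about the origin, so that it is forward invariant. As mutation drift take the globally Lipschitz field $g(x)=\chi(x)g_0(x)-(1-\chi(x))x$. Here $0\le\chi\le1$ is smooth, compactly supported and equal to one on a much larger ball. For $x'\in\cX$ and $z=x-x'$, polarising $x\cdot\mathsf B(x)=0$ gives
\[
z\cdot(g_0(x)-g_0(x'))=-z\cdot\mathsf Dz-x'\cdot\mathsf B(z)\le-c|z|^2+C|Hz|^2 .
\]
Where $\chi(x)<1$ we also have $z\cdot(-x-g_0(x'))\le-|z|^2/2$. Hence $g$ satisfies the same inequality as $g_0$, and \eqref{eq:D} follows from Gronwall's lemma. If the range of $\Sigma$ contains that of $H^\top$, the feedback $\Sigma^{1/2}a=-CH^\top Hz$ gives \eqref{eq:S}. Theorem \ref{thm:main} then applies to every signal in $\cX$ and every $r>0$, $s<r/2$.

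\section{Dissipativity of non-local selection}\label{sec:diss}

This section states the estimates on a single time window. They use Assumption \ref{ass:reg}, and they hold for any $T\ge1$ and $\alpha>0$.

Dividing $X$, $x^\ast$ and $Z$ by $\eps$ replaces $g$ and $h$ by $g(\eps\,\cdot)/\eps$ and $h(\eps\,\cdot)/\eps$. This leaves the Lipschitz constants, $\omega$ and $C_\ast$ unchanged, so we set $\eps=1$. By the Markov property, \eqref{eq:FK} on $[kT,(k+1)T]$ is the same equation started from $\rho_{kT}$. We relabel this window as $[0,T]$ and put $\Delta:=\Delta([0,T])$. The measure $P$ may now depend on earlier data. It is absolutely continuous with respect to a deterministic law, so the version chosen for the stochastic integral is immaterial.

Define
\[
\xi_t:=X_t-x_t^\ast,\quad y_t:=h(X_t)-h(x_t^\ast),\quad e_t:=\rho_t(h)-h(x_t^\ast),\quad M_t:=\int_0^ty_u\cdot K_u\Gamma\,dB_u^d,\quad M^\ast:=\sup_{t\le T}|M_t| .
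\]
Terms in $A_t$ that do not depend on $X$ cancel in \eqref{eq:FK}. Using $K=R-S$, we may therefore take
\begin{equation}\label{eq:A}
A_t=\int_0^t\Big(-\tfrac12y_u\cdot R_uy_u+y_u\cdot S_ue_u+y_u\cdot K_u\beta_u\Big)du+M_t .
\end{equation}
Set
\[
F_t:=\log P(e^{A_t}),\qquad\Pi_t:=e^{A_t-F_t}P,\qquad D_t:=\int_0^t|e_u|^2du,\qquad U_t:=\log\Pi_t\big(e^{\alpha|\xi_t|^2}\big).
\]
Thus $\rho_t$ is the law of $X_t$ under $\Pi_t$, and $e_t=\Pi_t(y_t)$. We assume $U_0<\infty$. For a probability measure $Q$ on $(X_0,W)$, let $\KL(Q)$ be its relative entropy with respect to $P$, and put $\cH(Q):=\KL(Q)+U_0$.

Finally, $N$ denotes $\zeta+\Delta^2$, where $\zeta\ge1$ is a random variable with $\E[e^\zeta]\le C$. In statements involving a parameter $\eta$, both $\zeta$ and this bound may depend on $\eta$. They never depend on $Q$ or $t$. The maximum of finitely many such variables is again one, so we use a single symbol.

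\begin{lemma}\label{lem:moments}
\textbf{Entropy bounds.} There is a function $\varpi$ with $\varpi(\tau)\to0$ as $\tau\downarrow0$ such that the following holds for each $\eta>0$. Almost surely, for all $Q$ with $\KL(Q)<\infty$,
\begin{align}
Q\big(\|\xi\|_\infty^2+\|y\|_\infty^2\big)&\le C(\cH(Q)+N),\label{eq:mom}\\
Q|y_v-y_u|^2&\le\varpi(\tau)\cH(Q)+CN\qquad\text{if }|v-u|\le\tau,\label{eq:mod}\\
Q(M^\ast)&\le\eta\cH(Q)+C_\eta N.\label{eq:noise}
\end{align}
If \eqref{eq:D} holds, then for a constant $C_1$ independent of $\alpha$,
\begin{equation}\label{eq:det}
Q|\xi_T|^2\le\tfrac34Q|\xi_0|^2+C_1\big(Q\|y\|_2^2+\KL(Q)+N\big).
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:local}
\textbf{Local theory.} Almost surely \eqref{eq:FK} has a unique maximal solution. It extends to $[0,T]$ unless $D_t$ becomes unbounded. For $u\le t$ in its interval of existence and every $\eta>0$,
\begin{align}
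F_t&\ge-\eta D_t-C_\eta(U_0+N),\label{eq:Flow}\\
\cH(\Pi_u)+\Pi_u\big(\|\xi\|_\infty^2+\|y\|_\infty^2\big)+|e_u|^2&\le C(D_t+U_0+N).\label{eq:apriori}
\end{align}
\end{lemma}

These two lemmas do not use the inequality between $S$ and $R$. It enters only through the next one, which is the non-linear counterpart of \eqref{eq:lyap}.

\begin{lemma}\label{lem:diss}
\textbf{Dissipation.} For admissible gains there is $c_0>0$ such that, for every $\eta>0$, almost surely
\begin{equation}\label{eq:diss}
F_t\le-c_0D_t+\eta U_0+C_\eta N
\end{equation}
throughout the interval of existence. Consequently the solution exists on $[0,T]$, and
\begin{equation}\label{eq:window}
D_T+\sup_{t\le T}\big(\KL(\Pi_t)+E_t\big)\le C(U_0+N).
\end{equation}
\end{lemma}

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:moments}}

\begin{proof}
\textbf{Step 1. The signal.} Let $O_{u,v}$ be the oscillation of $\Sigma^{1/2}W$ on $[u,v]$. Gronwall's lemma gives
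\begin{equation}\label{eq:gron}
|X_v-\varphi_{v-u}X_u|\le CO_{u,v},\qquad|x_v^\ast-\varphi_{v-u}x_u^\ast|\le C\Delta .
\end{equation}
By the reflection principle, and Jensen's inequality over the eigendirections of $\Sigma$, we have $P\exp(cO_{u,v}^2/(v-u))\le2$ with $c$ depending only on $\mathrm{Tr}\,\Sigma$. Lemma \ref{lem:gibbs} therefore yields
\begin{equation}\label{eq:osc}
Q(O_{u,v}^2)\le C(v-u)(1+\KL(Q)),\qquad\alpha Q|\xi_0|^2\le\cH(Q).
\end{equation}
Since $\|\xi\|_\infty+\|y\|_\infty\le C(|\xi_0|+O_{0,T}+\Delta)$, we obtain \eqref{eq:mom}.

We may take $\omega$ non-decreasing and bounded on $[0,T]$. Apply Assumption \ref{ass:reg} to $(X_u,x_u^\ast)$ and use \eqref{eq:gron} to get
\[
|y_v-y_u|\le\omega(v-u)|\xi_u|+C(O_{u,v}+\Delta).
\]
This proves \eqref{eq:mod} with $\varpi(\tau)=C(\omega(\tau)^2+\tau)$. Similarly, \eqref{eq:D} for $(X_0,x_0^\ast)$ and \eqref{eq:gron} give
\[
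|\xi_T|^2\le\tfrac32|\varphi_TX_0-\varphi_Tx_0^\ast|^2+C(O_{0,T}^2+\Delta^2)\le\tfrac34|\xi_0|^2+C\big(\|y\|_2^2+O_{0,T}^2+\Delta^2\big).
\]
The first bound in \eqref{eq:osc} now proves \eqref{eq:det}. So far $\zeta=1$ suffices.

\medskip\noindent\textbf{Step 2. The observation noise.} For bounded deterministic $f$, write $J_t(f)=\int_0^tf_u\cdot K_u\Gamma\,dB_u^d$. Let $t_0$ be the first sampling time in the window. Let $J^\ast(f)$ be the supremum of $|J_t(f)-J_{t_0}(f)|$ over sampling times $t\in[t_0,T]$. For white noise data every time is a sampling time.

Along these times $J(f)$ is a martingale. In the white noise case its bracket is at most $C\|f\|_2^2$. In the sampled case its increments are conditionally Gaussian, and the variance on a sampling interval $I$ is at most $C\int_I|f|^2$. Let $\mathcal G$ be the $\sigma$-field generated by $B$ up to $t_0$. Doob's $L^2$ inequality for the submartingales $\exp(\pm\lambda(J_t-J_{t_0})/2)$ gives
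\begin{equation}\label{eq:doob}
\E\big[e^{\lambda J^\ast(f)}\,\big|\,\mathcal G\big]\le8\exp\big(C\lambda^2\|f\|_2^2\big),\qquad\lambda>0 .
\end{equation}
The interval $[0,t]$ contains at most two incomplete sampling intervals. They contribute at most $C\|f\|_\infty B^\ast$ to $J_t(f)$, where $B^\ast$ is the oscillation of $B$ within time distance one of the window. Let $\Theta$ be the sum of $B^\ast$ and the values of $J^\ast$ at the $n$ constant coordinate vectors. By \eqref{eq:doob}, $\E[e^{c\Theta^2}]\le C$.

Divide $[0,T]$ into $j$ equal intervals, and let $\bar y$ be $y$ frozen at their left end points. Summing the $j$ increments that make up $J_t(\bar y)$, we find
\begin{equation}\label{eq:split}
M^\ast\le J^\ast(y-\bar y)+Cj\|y\|_\infty\Theta .
\end{equation}
With $C$ as in \eqref{eq:doob}, put
\[
Y:=P\exp\big(\lambda J^\ast(y-\bar y)-C\lambda^2\|y-\bar y\|_2^2\big).
\]
The measure $P$ is $\mathcal G$-measurable, so $\E[Y]\le8$ by Fubini's theorem. Lemma \ref{lem:gibbs} and \eqref{eq:mod} show that, simultaneously for all $Q$,
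\[
QJ^\ast(y-\bar y)\le C\lambda\big(\varpi(T/j)\cH(Q)+1+\Delta^2\big)+\frac{\KL(Q)+\log Y}{\lambda}.
\]
Choose $\lambda=3/\eta$, and then $j$ so that $C\lambda\varpi(T/j)\le\eta/3$. By Young's inequality and \eqref{eq:mom}, the last term of \eqref{eq:split} has $Q$-integral at most $\frac\eta3\cH(Q)+C_\eta(1+\Delta^2+\Theta^2)$. This proves \eqref{eq:noise} with $\zeta=1+\frac12\log^+Y+\frac c2\Theta^2$. The Cauchy-Schwarz inequality gives $\E[e^\zeta]\le C$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:local}}

\begin{proof}
By \eqref{eq:noise} and Lemma \ref{lem:gibbs}, almost surely $M^\ast$ has all exponential moments under $P$. So does $\|y\|_\infty$, because $U_0<\infty$. For a continuous function $e$, let $A_t[e]$ be given by \eqref{eq:A}. We must solve
\[
e_t=\mathcal T(e)_t:=P\big(y_t\exp A_t[e]\big)\big/P\big(\exp A_t[e]\big).
\]
On the set $\|e\|_1\le\ell$ we have $A_t[e]\le M^\ast+C_\ell\|y\|_\infty$ and $P(A_t[e])\ge-C_\ell$, with a finite random constant $C_\ell$. The second bound and Jensen's inequality keep the denominator away from zero. Hence $\mathcal T(e)$ is continuous by dominated convergence. After enlarging $C_\ell$,
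\[
|\mathcal T(e)_t|\le C_\ell,\qquad|\mathcal T(e)_t-\mathcal T(e')_t|\le C_\ell\int_0^t|e_u-e_u'|du .
\]
Picard iteration gives a unique maximal solution, which at time $t$ is determined by the data and gains up to $t$. It can be continued as long as $\int_0^t|e_u|du$ stays bounded.

Let $r_0>0$ satisfy $R_t\ge r_0I$. Young's inequality in \eqref{eq:A} gives, whenever $\KL(Q)<\infty$,
\begin{align}
Q(A_t)&\le-\frac{r_0}4Q\int_0^t|y_u|^2du+C_2(D_t+\Delta^2)+Q(M^\ast),\label{eq:up}\\
Q(A_t)&\ge-\eta D_t-C_\eta\big(Q\|y\|_2^2+\Delta^2\big)-Q(M^\ast).\label{eq:low}
\end{align}
Since $F_t\ge P(A_t)$ and $\cH(P)=U_0$, \eqref{eq:Flow} follows from \eqref{eq:low} and Lemma \ref{lem:moments}. Next, \eqref{eq:up}, \eqref{eq:noise} and \eqref{eq:Flow} give
\[
\KL(\Pi_u)=\Pi_u(A_u)-F_u\le\tfrac12\KL(\Pi_u)+C(D_t+U_0+N).
\]
The left side is finite, because the density of $\Pi_u$ lies in $L^2(P)$. Absorbing the first term on the right and using \eqref{eq:mom} proves \eqref{eq:apriori}.
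\end{proof}

\subsection{Proof of Lemma \ref{lem:diss}}

\begin{proof}
Fix $\eta\in(0,1)$ and $t>0$ in the interval of existence. Write $\Lambda:=D_t+U_0+N$ and $b_u:=S_ue_u$. On $[0,t]$ we have $\|b\|_2\le C\sqrt\Lambda$ and $\|\beta\|_2\le\sqrt N$. By \eqref{eq:apriori}, also $\|e\|_\infty\le C\sqrt\Lambda$.

\medskip\noindent\textbf{Step 1. A bound for every partition.} Let $u\le v\le t$ with $v-u\le\tau$. Apply Jensen's inequality to $\exp(F_u-F_v)=\Pi_v\exp(A_u-A_v)$. This gives
\[
F_v-F_u\le\Pi_v(A_v-A_u)\le\int_u^v\Pi_v\Big(y_z\cdot b_z-\tfrac12y_z\cdot R_zy_z+y_z\cdot K_z\beta_z\Big)dz+2\Pi_v(M^\ast).
\]
We replace $y_z$ by $y_v$ in the first two terms. By \eqref{eq:mod} and \eqref{eq:apriori},
\[
\big(\Pi_v|y_z-y_v|^2\big)^{1/2}\le\kappa:=C\big(\sqrt{\varpi(\tau)\Lambda}+\sqrt N\big).
\]
Moreover $\Pi_v(y_v)=e_v$, and $\Pi_v(y_v\cdot R_zy_v)\ge e_v\cdot R_ze_v$ by convexity. Therefore
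\[
F_v-F_u\le q(u,v)+C\int_u^v\big(\kappa|b_z|+\kappa\sqrt\Lambda+\sqrt\Lambda|\beta_z|\big)dz+2\Pi_v(M^\ast),
\]
where
\[
q(u,v):=\int_u^v\Big(e_v\cdot b_z-\tfrac12e_v\cdot R_ze_v\Big)dz .
\]
Sum over a partition of $[0,t]$ into at most $p$ intervals of length at most $\tau$. The error integrals add up to at most $C\sqrt{\varpi(\tau)}\Lambda+C\sqrt{\Lambda N}$. Choose $\tau=\tau_\eta\le\eta^2$ so that the first of these is at most $\eta\Lambda$, and apply Young's inequality to the second. For the noise terms use \eqref{eq:noise} with $\eta/p$, followed by \eqref{eq:apriori}. Since $F_0=0$, we obtain
\begin{equation}\label{eq:partition}
F_t\le\sum_{[u,v]}q(u,v)+C\eta\Lambda+C_{\eta,p}N .
\end{equation}
This holds for all such partitions at once. We are therefore free to choose the partition after seeing the data.

\medskip\noindent\textbf{Step 2. Choice of partitions.} Apply Lemma \ref{lem:scale} to $f=(b,\sqrt\Lambda R)$, with $j_0\ge3T/\tau_\eta$. It gives $j\in[j_0,j_1]$ with
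\begin{equation}\label{eq:err}
\Err_j(f)\le C\eta\sqrt\Lambda ,
\end{equation}
where $j_1$ is deterministic and independent of $t$. Let $I_1,\dots,I_j$ be the closed cells of length $t/j$. Let $\bar b_i$ and $\bar R_i$ be the averages of $b$ and $R$ on $I_i$. By Lemma \ref{lem:point} there are times $v_i\in I_i$ with
\begin{equation}\label{eq:point}
e_{v_i}\cdot\bar b_i-\tfrac12e_{v_i}\cdot\bar R_ie_{v_i}\le-\frac{c_1}{|I_i|}\int_{I_i}|e_u|^2du .
\end{equation}
We use \eqref{eq:partition}, with $p=j_1+1$, for the two partitions $\{0,v_1,v_3,\dots,t\}$ and $\{0,v_2,v_4,\dots,t\}$. Their intervals have length at most $3t/j\le\tau_\eta$.

\medskip\noindent\textbf{Step 3. Summation.} Together the two partitions consist of four end intervals and the intervals $[v_{i-2},v_i]$ for $3\le i\le j$. Each end interval contributes at most $\|e\|_\infty\sqrt{\tau_\eta}\|b\|_2\le C\eta\Lambda$.

In $q(v_{i-2},v_i)$, replace $b_z$ and $R_z$ by $\bar b_i$ and $\bar R_i$. Since $|e_{v_i}|\le C\sqrt\Lambda$, the total error is at most $C\sqrt\Lambda\,\Err_j(f)\le C\eta\Lambda$, by \eqref{eq:err}. What remains is $v_i-v_{i-2}$ times the left side of \eqref{eq:point}. That side is non-positive and $v_i-v_{i-2}\ge|I_i|$, so the product is at most $-c_1\int_{I_i}|e|^2$. Finally, $\int_{I_1\cup I_2}|e|^2\le C\eta\Lambda$. Adding the two inequalities gives
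\[
2F_t\le-c_1D_t+C\eta(D_t+U_0+N)+C_\eta N ,
\]
where $C$ does not depend on $\eta$. As $\eta$ may be taken arbitrarily small, \eqref{eq:diss} follows with $c_0=c_1/4$.

Combine \eqref{eq:diss} with \eqref{eq:Flow} for $\eta=c_0/2$. This gives $D_t\le C(U_0+N)$. By Lemma \ref{lem:local}, the solution extends to $[0,T]$ and satisfies \eqref{eq:window}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proofmain}

\begin{proof}
We keep the conventions of Section \ref{sec:diss}, and take any $\alpha>0$ with $\alpha C_1\le\min(r_0/4,1/8)$. For a constant $\gamma$ chosen in Step 2, let
\[
V_t:=-\log\Pi_t\big(e^{-\gamma|\xi_t|^2}\big).
\]
The quantity $U_t$ is large when there is mass far from the truth, and $V_t$ is large when there is little mass near it. By Jensen's inequality,
\begin{equation}\label{eq:UV}
0\le V_t\le\gamma E_t\le(\gamma/\alpha)U_t .
\end{equation}

\noindent\textbf{Step 1. Mass far from the truth.} By Lemma \ref{lem:gibbs},
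\[
F_T+U_T=\sup_Q\big\{Q(A_T)+\alpha Q|\xi_T|^2-\KL(Q)\big\}.
\]
Insert \eqref{eq:up}, \eqref{eq:det}, the bound $\alpha Q|\xi_0|^2\le\cH(Q)$, and \eqref{eq:noise} with $\eta=1/8$. The coefficient of $Q\|y\|_2^2$ is $\alpha C_1-r_0/4\le0$. The coefficient of $\KL(Q)$ is $\frac18+\frac34+\alpha C_1-1\le0$. Hence
\begin{equation}\label{eq:far}
F_T+U_T\le\tfrac78U_0+C_2D_T+CN .
\end{equation}
In particular $U_T<\infty$. Existence and uniqueness on $[0,\infty)$ follow by induction over the windows.

\medskip\noindent\textbf{Step 2. Mass near the truth.} For each $x$, choose a control $a^x$ as in \eqref{eq:S} for the pair $(x,x_0^\ast)$. The choice can be made measurable if we replace $\frac12$ and $C_\ast$ by $\frac35$ and $2C_\ast$. Indeed, a control for $x\ne x_0^\ast$ then works on a neighbourhood of $x$, and countably many such neighbourhoods cover $\R^m\setminus\{x_0^\ast\}$.

Define $Q$ as follows. Let $X_0$ have law $\exp(V_0-\gamma|x-x_0^\ast|^2)\rho_0(dx)$. Let $W_t=\widetilde W_t+\int_0^ta_u^{X_0}du$, with $\widetilde W$ an independent Brownian motion. Put $\sigma_0^2:=Q|\xi_0|^2$. The Cameron-Martin formula and Gronwall's lemma give
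\[
\KL(Q)=V_0-\gamma\sigma_0^2+\tfrac12Q\|a^{X_0}\|_2^2,\qquad Q\|y\|_2^2\le C(\sigma_0^2+N),\qquad Q|\xi_T|^2\le\tfrac34\sigma_0^2+CN .
\]
By \eqref{eq:low}, there is therefore a constant $C_3$, independent of $\gamma$, such that
\[
\KL(Q)\le V_0-(\gamma-C_3)\sigma_0^2,\qquad Q(A_T)\ge-\frac{c_0}4D_T-C_3(\sigma_0^2+N)-Q(M^\ast).
\]
Set $\gamma:=8C_3$. Lemma \ref{lem:gibbs} gives $F_T-V_T\ge Q(A_T)-\gamma Q|\xi_T|^2-\KL(Q)$. When we insert the bounds above, the coefficient of $\sigma_0^2$ is $\gamma/4-2C_3=0$. Also $\KL(Q)\le V_0$, so $\cH(Q)\le(1+\gamma/\alpha)U_0$ by \eqref{eq:UV}. Using \eqref{eq:noise}, we conclude that for every $\eta>0$,
\begin{equation}\label{eq:near}
V_T-F_T\le V_0+\frac{c_0}4D_T+\eta U_0+C_\eta N .
\end{equation}

\noindent\textbf{Step 3. A Lyapunov function.} Let $\mu:=\min(1/2,c_0/(4C_2))$ and $\eta:=\mu/32$. Add $1-\mu$ times \eqref{eq:diss} at $t=T$, $\mu$ times \eqref{eq:far}, and \eqref{eq:near}. The terms in $F_T$ cancel. The coefficient of $D_T$ is $-(1-\mu)c_0+\mu C_2+c_0/4\le0$. Thus
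\[
V_T+\mu U_T\le V_0+\tfrac{15}{16}\mu U_0+CN\le(1-c)(V_0+\mu U_0)+CN ,
\]
where the last inequality uses \eqref{eq:UV}.

Now let $N_k$ denote $N$ for the $k$th window. Iterating, and using \eqref{eq:UV} at time zero, gives
\[
U_{kT}\le C(1-c)^kU_0+C\sum_{i<k}(1-c)^{k-1-i}N_i .
\]
By \eqref{eq:window}, $E_t\le C(U_{kT}+N_k)$ for $t\in[kT,(k+1)T]$. Undoing the scaling by $\eps$ yields \eqref{eq:main}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:converse}}\label{sec:proofconverse}

\begin{proof}[Proof of part 1]
Sufficiency follows by taking expectations in \eqref{eq:main}. Conversely, assume \eqref{eq:track}. Take any $T\ge1$ with $Ce^{-cT}\le1/32$, and fix $x\ne x'$. We always start the filter from $x$.

\medskip\noindent\textbf{Detectability.} Consider the signal $\varphi_tx$ with $\beta=0$. Consider also the signal $\varphi_tx'$ with $\beta_t=(h(\varphi_tx)-h(\varphi_tx'))\mathbf 1_{t\le T}$. They produce the same data on $[0,T]$, and hence the same $\rho_T$. The triangle inequality and \eqref{eq:track} for both signals give
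\[
|\varphi_Tx-\varphi_Tx'|^2\le\tfrac1{16}|x-x'|^2+4C\eps^2+2C\|\beta\|_2^2 .
\]
Letting $\eps\to0$ proves \eqref{eq:D}.

\medskip\noindent\textbf{Stabilisability.} Take the signal $\varphi_tx'$ with $\beta=0$, and let
\[
\cO:=\big\{|X_T-\varphi_Tx'|^2\le\tfrac12|x-x'|^2\big\}.
\]
For small $\eps$ we have $\E[E_T]\le|x-x'|^2/16$. Using Markov's inequality twice, $\Pi_T(\cO)\ge1/2$ with probability at least $3/4$. By \eqref{eq:window} with $\alpha=1$, we also have $\KL(\Pi_T)\le C(1+|x-x'|^2/\eps^2)$ with probability at least $3/4$. Pick an outcome for which both hold. Lemma \ref{lem:gibbs} with $\Phi=\mathbf 1_\cO\log(1/P(\cO))$ gives
\[
\tfrac12\log\frac1{P(\cO)}\le\KL(\Pi_T)+\log2\le C\big(1+|x-x'|^2/\eps^2\big).
\]
The solution of \eqref{eq:sig} is a continuous function of the path $\eps W$, so $\cO$ corresponds to a closed set of such paths. By Schilder's theorem \cite[Theorem 5.2.3]{DZ},
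\[
\limsup_{\eps\to0}\eps^2\log P(\cO)\le-\inf\big\{\tfrac12\|a\|_2^2:\ |\psi_T-\varphi_Tx'|^2\le\tfrac12|x-x'|^2\big\}.
\]
The infimum is therefore at most $C|x-x'|^2$, with $C$ independent of $x$ and $x'$. This proves \eqref{eq:S}.
\end{proof}

\begin{proof}[Proof of part 2]
There is $\nu\in\R^n\setminus\{0\}$ such that $r:=\nu\cdot R\nu$ and $s:=\nu\cdot S\nu$ satisfy $s\ge r/2$. Take $m=1$, $\Sigma=1$ and the double well drift
\[
g(x)=Lx\quad\text{for }|x|\le\tfrac12,\qquad g(x)=L(\operatorname{sign}x-x)\quad\text{for }|x|\ge\tfrac12 .
\]
Let $h=\nu k$, where $k:\R\to\R$ is smooth and
\[
k=0\text{ on }(-\infty,-\tfrac34],\qquad k'>0\text{ on }(-\tfrac58,\tfrac34),\qquad k(0)<0,\qquad k=1\text{ on }[\tfrac34,\infty).
\]
Put $\Phi(x):=(1-k(x))\big(\frac r2(1+k(x))-s\big)$. Since $s\ge r/2$, we have $\Phi\le0$ for $|x|\ge\frac34$ and near $0$. Thus $\Phi\le0$ near every zero of $g$ and outside a compact set, and we can fix $L$ so large that
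\begin{equation}\label{eq:Phi}
\Phi\le g^2/6 .
\end{equation}
Assumption \ref{ass:reg} holds because $k'g$ is Lipschitz. The model is stabilisable because $\Sigma>0$.

\medskip\noindent\textbf{Step 1. The model is detectable.} Let $e^{LT}\ge8$ and $x<x'$. Write $d_t=\varphi_tx'-\varphi_tx>0$ and $z_t=k(\varphi_tx')-k(\varphi_tx)$. If $x\ge\frac12$ or $x'\le-\frac12$, then $d_T=e^{-LT}d_0$. In general $\dot d\le-Ld+2L$, so $d_T\le d_0/2$ whenever $d_0\ge8$.

If $d_0\le e^{-LT}/16$, then $d_t\le1/16$ on $[0,T]$. At each time, either both points lie on the same side of $(-\frac12,\frac12)$, or both lie in $[-\frac9{16},\frac9{16}]$, where $k'\ge c$. In either case $\frac d{dt}d_t^2\le-2Ld_t^2+Cz_t^2$, which gives \eqref{eq:D}.

The remaining pairs lie in the compact set where $x\le\frac12$, $x'\ge-\frac12$ and $e^{-LT}/16\le d_0\le8$. It suffices to show that $z\equiv0$ on $[0,T]$ implies $d_T\le d_0/2$. For then $\|z\|_2$ is bounded below on the compact subset where $d_T^2\ge d_0^2/2$.

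So let $z\equiv0$ and $x<\frac12$. From $k(x)=k(x')$ we get $x<-\frac58$. Hence $\varphi_tx\le-\frac34$ for $t\ge t_1:=(\log2)/L$, and so $k(\varphi_tx')=0$ on $[t_1,T]$. The only zero of $k$ in $(-\frac58,\infty)$ lies in $(0,\frac34)$ and is not an equilibrium. Therefore $\varphi_{t_1}x'\le-\frac58$. The two points contract from time $t_1$ on, and $d_T\le e^{-L(T-t_1)}e^{Lt_1}d_0\le d_0/2$.

\medskip\noindent\textbf{Step 2. The population stays in the wrong well.} Take $x^\ast\equiv-1$, $\beta=0$ and $x_0=1$. The solution is global by Lemma \ref{lem:local}, since $h$ is bounded. Fix any $T>0$ and let $\eps\le1$. Constants may now depend on $T$.

Put $\theta_t:=\nu\cdot K\Gamma B_t^d$ and $\theta^\ast:=\sup_{t\le T}|\theta_t|$. Subtract from the exponent in \eqref{eq:FK} its value on the constant path $1$. This leaves
\[
A_t=\frac1{\eps^2}\int_0^t\Big(\Phi(X_u)+s(k(X_u)-1)(\rho_u(k)-1)\Big)du+\frac1\eps\int_0^t(k(X_u)-1)d\theta_u .
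\]
Let $\cO$ now be the event that $X$ reaches $\frac34$ by time $T$. Off $\cO$ we have $A_t=0$. Since $|X_t-1|\le C\eps\|W\|_\infty$, there is $c_2>0$ with $P(\cO)\le Ce^{-c_2/\eps^2}$.

Let $\Psi'=-g$ with $\Psi(1)=0$. Then $\Psi\ge0$ and $|\Psi''|\le L$ almost everywhere. It\^o's formula for $\Psi(X_t)$ gives
\[
-\frac1\eps\int_0^tg(X_u)dW_u-\frac1{2\eps^2}\int_0^tg(X_u)^2du\ge\frac1{2\eps^2}\int_0^tg(X_u)^2du-\frac{LT}2 .
\]
The exponential of the left side is a supermartingale. With \eqref{eq:Phi}, this yields
\begin{equation}\label{eq:H1}
P\exp\Big(\frac3{\eps^2}\int_0^t\Phi(X_u)du\Big)\le e^{LT/2}.
\end{equation}
Since $X$ and $\theta$ are independent, integration by parts gives
\[
\int_0^t(k(X_u)-1)d\theta_u=(k(X_t)-1)\theta_t-\int_0^t\theta_u\big(k'g+\tfrac{\eps^2}2k''\big)(X_u)du-\eps\int_0^t\theta_uk'(X_u)dW_u .
\]
All functions of $X$ here are bounded, so
\begin{equation}\label{eq:H2}
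P\exp\Big(\frac3\eps\int_0^t(k(X_u)-1)d\theta_u\Big)\le\exp\big(C\theta^\ast/\eps+C(\theta^\ast)^2\big).
\end{equation}

Work on the event $\theta^\ast\le\eps^{-1/2}$, whose probability tends to one. Suppose $|\rho_u(k)-1|\le\eta$ on $[0,t]$. For small $\eps$ we have $P(e^{A_t})\ge P(\cO^c)\ge\frac12$. H\"older's inequality, \eqref{eq:H1} and \eqref{eq:H2} then give
\[
|\rho_t(k)-1|\le C\,\Pi_t(\cO)\le C\exp\Big(-\frac{c_2}{3\eps^2}+\frac{C\eta}{\eps^2}+\frac C{\eps^{3/2}}\Big).
\]
Fix $\eta$ with $C\eta\le c_2/6$. For small $\eps$ the right side is below $\eta/2$. Since $\rho_t(k)$ is continuous and $\rho_0(k)=1$, the supposition holds up to time $T$. Thus $\Pi_T(\cO)\to0$ in probability as $\eps\to0$.

Finally $E_T\ge(7/4)^2\Pi_T(\cO^c)$, so $\liminf_{\eps\to0}\E[E_T]\ge3$. As $T$ is arbitrary, \eqref{eq:track} fails.
\end{proof}

\section{Conclusion}

For Lipschitz models with regular outputs and unconstrained signals, non-local selection with $S+S^\top<R$ tracks exactly the same models as the Bayes filter, namely the detectable and stabilisable ones. No other constant gains track all of these models. In evolutionary terms, any reward for diversity is safe, while a reward for conformity is safe only below half the strength of selection. Scalar parameters can be tuned from the data within any compact part of the safe region. This matters in practice, because the best pair found in \cite{PW} depends on the unknown bias.

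Our constants are not explicit, so we do not identify optimal or calibrated parameters for non-linear models. The results concern accuracy. They do not assert that two solutions with different initial laws merge. We have also not treated finite populations or data dependent matrix gains, and we do not know whether Assumption \ref{ass:reg} can be removed.

\appendix
\section{Technical lemmata}

\begin{lemma}\label{lem:gibbs}
\textbf{Gibbs variational principle.} If $\KL(Q)<\infty$ and the negative part of $\Phi$ is $Q$-integrable, then
\[
Q(\Phi)\le\KL(Q)+\log P(e^\Phi).
\]
If $\Phi$ is $Q$-integrable whenever $\KL(Q)<\infty$, then $\log P(e^\Phi)$ is the supremum of $Q(\Phi)-\KL(Q)$ over these $Q$.
\end{lemma}

This is classical. The inequality follows from Jensen's inequality, and the supremum is approached by $Q\propto e^\Phi\mathbf 1_{|\Phi|\le j}P$ as $j\to\infty$.

\medskip
For a vector valued $f\in L^2([0,t])$ and $j\ge3$, divide $[0,t]$ into equal closed cells $I_1,\dots,I_j$. Let $\bar f_i$ be the average of $f$ on $I_i$, and define
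\[
\Err_j(f):=\sum_{i=3}^j\ \sup_{u\in I_{i-2},\,v\in I_i}\Big|\int_u^v(f_z-\bar f_i)dz\Big| .
\]

\begin{lemma}\label{lem:scale}
\textbf{A good time scale.} Given $\eta,T>0$, $j_0\ge3$ and the dimension of $f$, there is $j_1$ with the following property. For all $t\le T$ and $f\in L^2([0,t])$, some $j\in[j_0,j_1]$ satisfies $\Err_j(f)\le\eta\|f\|_2$.
\end{lemma}

\begin{proof}
By rescaling time and replacing $\eta$ with $\eta/\sqrt T$, we may take $t=1$. Each $\Err_j$ is a seminorm bounded by $6\|f\|_1$. As $j\to\infty$ it tends to zero for continuous $f$, and hence for all $f\in L^2$.

Moreover, $\Err_j(f)$ is at most $8j$ times the uniform norm of the primitive $\int_0^\cdot f$. It is therefore a continuous function of the primitive. The primitives of the closed unit ball of $L^2$ form a compact subset of $C([0,1])$, by the Arzel\`a-Ascoli theorem and weak compactness. The relatively open sets $\{\Err_j<\eta\}$, $j\ge j_0$, cover this subset. Take a finite subcover.
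\end{proof}

\begin{lemma}\label{lem:point}
\textbf{A good time in each cell.} For admissible gains there is $c_1>0$ with the following property. Let $e$ be continuous on a compact interval $I$, and let $\bar b$ and $\bar R$ be the averages of $S_ue_u$ and $R_u$ on $I$. Then
\[
\min_{v\in I}\Big(e_v\cdot\bar b-\tfrac12e_v\cdot\bar Re_v\Big)\le-\frac{c_1}{|I|}\int_I|e_u|^2du .
\]
\end{lemma}

\begin{proof}
\textbf{Case (a).} Choose $\vartheta\in(0,1)$ with $S+S^\top\le\vartheta R$, and write a bar for averages over $I$. By convexity, $\bar e\cdot S\bar e\le\frac\vartheta2\,\bar e\cdot R\bar e\le\frac\vartheta2\,\overline{e\cdot Re}$. The minimum is at most the average over $v$, which is
\[
\bar e\cdot S\bar e-\tfrac12\,\overline{e\cdot Re}\le-\tfrac{1-\vartheta}2\,\overline{e\cdot Re}.
\]

\noindent\textbf{Case (b).} There are $\ell>0$ and $\vartheta\in(0,1)$ with $-\ell\le s_u/r_u\le\vartheta/2$. Put $z:=\bar b/\bar r$ and $\varrho:=\max_I|e_v-z|$. The minimum equals $-\frac{\bar r}2(\varrho^2-|z|^2)$.

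Suppose $z\ne0$, and let $p_u:=e_u\cdot z/|z|$, which lies in $[|z|-\varrho,|z|+\varrho]$. Then $|z|$ is the average of $(s_u/r_u)p_u$ with weights proportional to $r_u$. Treating $p_u\ge0$ and $p_u<0$ separately, we get
\[
|z|\le\max\Big(\frac\vartheta2(|z|+\varrho),\ \ell(\varrho-|z|)\Big).
\]
Hence $|z|\le\vartheta'\varrho$ with $\vartheta':=\max\big(\frac{\vartheta}{2-\vartheta},\frac{\ell}{1+\ell}\big)<1$. This also holds if $z=0$. Since $\max_I|e|\le\varrho+|z|\le2\varrho$, we conclude that
\[
\varrho^2-|z|^2\ge\tfrac14(1-\vartheta'^2)\max_I|e|^2 .
\]
As $\bar r$ is bounded below, the claim follows.
\end{proof}

\end{document}
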